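# Causal Discovery with Latents Using Small Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Addanki, Kasiviswanathan, McGregor and Musco recover a causal graph on $n$ observed variables, latents included, from $O(n\tau\log n)$ interventions, where $\tau\ge1$ bounds the number of $p$-colliders between any two nodes. Their random interventions fix, on average, at least half of the variables. We ask how many variables must be fixed at once, and what a cap $s$ on this number costs. For $2\le\tau\le n-2$, we show that recovery is possible exactly when $s\ge\tau+1$. The optimal number of adaptive interventions is then $n+(n\tau/s)^2$, up to a factor that is at most logarithmic, and is constant whenever $s\le n^{1-\epsilon}$ or $\tau\le n^{1/2-\epsilon}$. Without a cap, this gives $O(n+\tau^2\log n)$ interventions. Non-adaptive algorithms need $\Omega((n/s)^\tau)$. Our algorithm rests on the fact that, in every causal graph, the biconnected components of the confounding structure can be learned from $2n$ interventions on at most two variables each. Our lower bounds hold even for algorithms that see the interventional distributions exactly.

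## 1 Introduction

Latent variables can make two observed variables dependent under every conditioning, although neither an edge nor a latent joins them. To remove such a dependence, an experimenter has to intervene on other variables. This is why algorithms that recover a causal graph together with its latents fix many variables simultaneously.

Addanki et al. [2020] identified variables that suffice for this purpose, the *$p$-colliders* of a pair. They call a graph *$\tau$-causal* if no pair has more than $\tau$ of them, and they recover such a graph with $O(n\tau\log n+n\log n)$ interventions. Each pair needs only about $\tau$ variables to be fixed, but the algorithm does not know which ones. It therefore fixes every variable independently with probability $1-1/\max\{\tau,2\}$.

Few laboratories can control half of a large system at once. In this paper, we ask whether such large interventions are necessary. *If at most $s$ variables can be fixed at a time, can a $\tau$-causal graph still be recovered, and with how many interventions?* The obvious adaptation is very expensive, since a random set of size $s$ contains $\tau$ given nodes with probability at most $(s/n)^\tau$.

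**Results.** We work in a nonparametric model with exact conditional independence and do-see tests, under a faithfulness assumption (Section 2). Let $m(n,\tau,s)$ be the optimal number of adaptive interventions of size at most $s$ for recovering a $\tau$-causal graph.

**Theorem 1.1.** *Let $2\le\tau\le n-2$. If $s\le\tau$, no algorithm recovers every $\tau$-causal graph. If $\tau<s\le n$, then*
$$\Omega\!\left(n+\Big(\frac{n\tau}{s}\Big)^2\right)\le m(n,\tau,s)\le O\!\left(n+\lambda\Big(\frac{n\tau}{s}\Big)^2\right),\qquad\text{where }\lambda=\frac{\log(2n/\tau)}{\log(2n/s)}.$$
*For fixed $\epsilon>0$, we have $m(n,\tau,s)=\Theta(n+(n\tau/s)^2)$ whenever $s\le n^{1-\epsilon}$ or $\tau\le n^{1/2-\epsilon}$.*

**Upper Bounds.** Interventions of size $\lceil\sqrt{n\tau}\rceil$ already improve on the earlier count, as $O(n\tau)$ of them suffice. Without a cap we use $O(n+\tau^2\log(2n/\tau))$ interventions. Thus the optimal number of interventions, which Addanki et al. left open, is $\Theta(n)$ for every $\tau\le\sqrt{n/\log n}$. We also determine the total number of variables that must be fixed over all interventions. It is $n\tau^2$, up to a logarithmic factor.

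These improvements use two resources. Our algorithm is adaptive, and some of its do-see tests compare two interventions that differ in several variables. The second resource is needed only for $s>\sqrt{n\tau}$ (Remark 3.10).

**Lower Bounds.** Our lower bounds place no restriction on the tests. They hold for randomized algorithms that receive each interventional distribution exactly, and for binary variables. The $\Omega(n)$ bound holds even when $\tau=0$ and the directed edges are known.

We also show that a non-adaptive algorithm needs at least
$$\tfrac13(n-\tau-1)\max\{\tau+1,(n/s)^\tau\}$$
interventions. So if half of the variables must be left free, adaptivity reduces the cost from $\Omega(2^\tau)$ to $O(n+\tau^2\log n)$.

### 1.1 Other Related Work

Without latents, bounded-size interventions were studied by Shanmugam et al. [2015] and, for cyclic models, by Mokhtarian et al. [2023]. Mazaheri et al. [2026] recover a graph without latents from $O(n^2)$ interventions whose size is governed by its directed vertex connectivity. They prune the transitive closure in topological order, as we do in Section 3.3.

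With latents, Kocaoglu et al. [2017] introduced do-see tests and recovered graphs of maximum degree $d$ with $O(d\log^2n+d^2\log n)$ interventions of unrestricted size. That bound is incomparable with ours. The closest work on a size cap is by Xu and Zhang [2025], who also allow cycles. Their guarantees are expressed through the directed structure of the graph and not through $\tau$. They prove lower bounds for directed edges and for latents between non-adjacent nodes, and leave lower bounds for latents between adjacent nodes to future work. Lemma 4.3 gives such a bound. Single-variable interventions are known to reveal ancestral relations [Bello and Honorio, 2018] and the maximal ancestral graph [Hou et al., 2026].

We use the c-component factorization of Tian and Pearl [2002]. Lemma 3.6 is a variant of Alon's [1986] random covering of the non-edges of a sparse graph, with lines over a finite field in place of independent samples. Lemma 4.1 is an interventional analogue of the parameterization of Evans and Richardson [2014] and of the analysis near the uniform distribution by Evans [2018]. Its genericity argument follows Meek [1995].

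## 2 Preliminaries

**Notation.** A causal graph $\mathcal G$ consists of a directed acyclic *observable graph* $G$ on a set $V$ of $n$ nodes, and independent latents with no parents and two observed children each. Each pair has at most one latent. The *latent graph* $H$ is the undirected graph on $V$ in which $uv$ is an edge when $u$ and $v$ share a latent. To recover $\mathcal G$ is to output $G$ and $H$.

We write $\mathrm{Pa}(v)$ and $\mathrm{Anc}(v)$ for the parents and proper ancestors of $v$ in $G$. We let $\mathrm{Anc}[v]=\mathrm{Anc}(v)\cup\{v\}$ and $\mathrm{Pa}(D)=\bigcup_{v\in D}\mathrm{Pa}(v)$. A set $A$ is *ancestral* if $\mathrm{Pa}(A)\subseteq A$. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ to $S+v$ and $S-v$. Paths do not repeat nodes, and logarithms are in base two.

**Definition 2.1** ($p$-colliders [Addanki et al., 2020]). A node $k$ is a *$p$-collider* for $i,j\in V$ if $k\in\mathrm{Anc}(i)\cup\mathrm{Anc}(j)$ and $\mathcal G$ has a path $i\cdots\to k\leftarrow\cdots j$. The set of these nodes is $P_{ij}$. The graph is *$\tau$-causal* if $|P_{ij}|\le\tau$ for all $i\ne j$.

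**Interventions.** Observed variables take finitely many values, and all their conditional probabilities are positive. For $F\subseteq V$ and an assignment $x$ to $V$, let
$$Q[F](x)=\Pr[x_F\mid \mathrm{do}(x_{V\setminus F})]=\mathbb E_L\prod_{v\in F}\Pr[x_v\mid x_{\mathrm{Pa}(v)},L],$$
where $L$ denotes the latents and $Q[\emptyset]=1$. An intervention on $S$ has *size* $|S|$ and reveals the function $Q[V\setminus S]$. As in the identity cost model of Addanki et al., a set is counted once, whatever values are assigned to it, and tests on the resulting distributions are free.

The product formula has the following consequences [Tian and Pearl, 2002].

- **(Q1)** $Q[F]$ is the product of $Q[D]$ over the components $D$ of $H[F]$.
- **(Q2)** $Q[F]$ depends only on $x_{F\cup\mathrm{Pa}(F)}$.
- **(Q3)** If no node of $U\subseteq F$ has a child in $F$, then $\sum_{x_U}Q[F]=Q[F\setminus U]$.

**Tests.** Let $A$ be ancestral, let $j\in A$ have no child in $A$, and let $S\subseteq V-j$. Let $D^S_{A,j}$ be the component of $j$ in $H[A\setminus S]$. By (Q3), the distribution of $A\setminus S$ under $\mathrm{do}(S)$ is $Q[A\setminus S]$. Hence, with $D=D^S_{A,j}$,
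$$K^S_{A,j}(x):=\Pr[x_j\mid x_{A\setminus(S+j)},\mathrm{do}(x_S)]=\frac{Q[A\setminus S]}{Q[A\setminus(S+j)]}=\frac{Q[D]}{Q[D-j]}.\tag{1}$$

**Assumption 2.2** (Faithfulness). For all such $A,j,S$ and all $i\ne j$, with $D=D^S_{A,j}$:

- **(T1)** $\Pr[x_j\mid\mathrm{do}(x_i)]$ depends on $x_i$ if and only if $i\in\mathrm{Anc}(j)$.
- **(T2)** $K^S_{A,j}$ depends on $x_i$ if and only if $i\in D\cup\mathrm{Pa}(D)$.
- **(T3)** For $S\subseteq S'\subseteq V-j$, we have $K^S_{A,j}\ne K^{S'}_{A,j}$ if and only if $S'$ meets $D$.

The "only if" directions hold in every model, by (Q2), (Q3) and (1). The converses in (T1) and (T2) are instances of the usual faithfulness of conditional independence tests in interventional distributions. Test (T3) is a *do-see test*. Its converse is a converse of the second rule of do-calculus, of the kind used by Kocaoglu et al. [2019] and Zhou et al. [2025]. The distribution testing oracle of Addanki et al. is the case $|S'\setminus S|=1$. They need the converse only for a single latent, whereas we also use it along paths of latents. Lemma 4.1 shows that generic binary models satisfy the whole assumption.

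**Causal Discovery Goal.** An algorithm is *correct* if it outputs $\mathcal G$ with probability at least $2/3$ on every faithful model whose graph is $\tau$-causal. It is *non-adaptive* if it chooses all its interventions before seeing any outcome. We define $m(n,\tau,s)$ as the least worst-case expected number of interventions of a correct algorithm that only uses interventions of size at most $s$.

## 3 Recovery with Bounded-Size Interventions

Throughout this section, $\mathcal G$ is $\tau$-causal, $1\le\tau<s\le n$, and $t=\tau+1$. Proofs not given here are in Appendix A.

**Blocks.** A *block* of $H$ is the node set of a maximal 2-connected subgraph or of a bridge. We use the following standard facts [Diestel, 2017, Chapter 3].

- Each edge lies in exactly one block, and each cycle lies within a block.
- A path between two nodes of a block stays in that block.
- For distinct nodes $i,j,k$ of a block, some path from $i$ to $j$ passes through $k$.
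- Two nodes share a block if and only if they are connected and remain connected after the deletion of any third node. This relation determines the blocks.

Blocks matter here because they certify $p$-colliders without reference to individual edges.

**Lemma 3.1.** *Let $i,j$ be distinct nodes of a block $B$, and let*
$$C_{ij}=\big((\mathrm{Anc}(i)\cup\mathrm{Anc}(j))\cap B\big)\setminus\{i,j\}.$$
*Then $C_{ij}\subseteq P_{ij}$, and so $|C_{ij}|\le\tau$.*

*Proof.* For $k\in C_{ij}$, take a path in $H$ from $i$ to $j$ through $k$. Replace each edge $uv$ by $u\leftarrow l_{uv}\to v$, where $l_{uv}$ is its latent. Then $k$ is a collider on the resulting path. ∎

**Outline of our Approach.** Earlier algorithms find the directed edges first and the latents last. We reverse this order. We first learn the ancestral relations and the blocks, and with them the sets $C_{ij}$. We then find the latents, testing many pairs in each intervention. Finally, we use the latents to decide what to fix when testing directed edges.

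### 3.1 Recovering the Blocks

Comparing $\mathrm{do}(\{c\})$ with $\mathrm{do}(\{c,k\})$ shows which later nodes are connected to $k$ once $c$ is deleted. Trying all pairs would take $\binom n2$ interventions. It turns out that the edges of one forest, grown in topological order, are enough.

**Lemma 3.2.** *For every causal graph, the ancestral relations of $G$ and the blocks of $H$ can be recovered with at most $2n$ adaptive interventions of size at most two.*

From now on, we number the nodes $1,\dots,n$ in a topological order.

### 3.2 Detecting the Latents

Only nodes in a common block can share a latent. A single such pair is easy to test.

**Lemma 3.3.** *If $i<j$ lie in a block $B$, the interventions $C_{ij}$ and $C_{ij}+i$ determine whether $ij\in H$. Both have size at most $t$.*

*Proof.* Let $A=\mathrm{Anc}[i]\cup\mathrm{Anc}[j]$ and $S=C_{ij}$. Every path from $i$ to $j$ in $H$ stays in $B$, and $(A\setminus S)\cap B=\{i,j\}$. So $i\in D^S_{A,j}$ if and only if $ij\in H$. Apply (T3). ∎

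Running these tests in parallel needs care. A node $j$ may lie in many blocks, and a change made for a test in any of them can alter $K^S_{A,j}$. We avoid this interference by rooting $H$.

Choose a root in each component of $H$, and let $V^*$ be the set of non-roots. The *top* of a block is its node closest to the root. Each $v\in V^*$ is a non-top node of exactly one block $B(v)$, whose top we call $r(v)$. Every path from $v$ to its root begins with a path inside $B(v)$ from $v$ to $r(v)$. Define
$$N(v)=(\mathrm{Anc}(v)\cap B(v))+r(v),$$
and set $N(v)=\emptyset$ for roots. For $v\in V^*$ we have $N(v)\subseteq C_{v,r(v)}+r(v)$, so $|N(v)|\le t$.

Call a pair $i<j$ in $V^*$ *inner* if $B(i)=B(j)$. Every other pair within a block has the form $\{v,r(v)\}$. There are fewer than $n$ of those, so we can afford to test them one at a time.

**Definition 3.4.** A set $W\subseteq V^*$ *serves* an inner pair $i,j$ if $i,j\in W$ and $(N(i)\cup N(j))\cap W\subseteq\{i,j\}$. The two interventions associated with $W$ are
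$$S_W=\Big(\bigcup_{w\in W}N(w)\Big)\setminus W,\qquad S'_W=S_W\cup\{w\in W:N(w)\cap W=\emptyset\}.$$

**Lemma 3.5.** *The interventions $S_W$ and $S'_W$ have size at most $(t+1)|W|$. They determine whether $ij\in H$ for every inner pair $i,j$ served by $W$.*

We can therefore use sets $W$ of size about $s/\tau$, each containing about $(s/\tau)^2$ pairs. The next lemma covers the inner pairs at nearly this rate.

**Lemma 3.6.** *There is a family $\mathcal W$ of $O(\lambda(n\tau/s)^2)$ subsets of $V^*$, each of size at most $s/(t+1)$, that serves all but $O((n\tau/s)^2)$ inner pairs. Given the blocks and the ancestral relations, it can be found in expected polynomial time.*

> **Algorithm 1: FindLatents**
>
> 1. Recover the ancestral relations and the blocks (Lemma 3.2).
> 2. Root $H$, compute the sets $N(v)$, and construct $\mathcal W$ (Lemma 3.6).
> 3. For each $W\in\mathcal W$, intervene on $S_W$ and $S'_W$ and decide the pairs served (Lemma 3.5).
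> 4. Decide each remaining pair within a block separately (Lemma 3.3).

Adding the costs of these steps gives the following.

**Proposition 3.7.** *FindLatents recovers $H$ with $O(n+\lambda(n\tau/s)^2)$ interventions of size at most $s$.*

### 3.3 Recovering the Observable Graph

The parents of a node become visible once we fix all ancestors with which it shares a latent. There may be more than $s$ of these, even when $\tau=0$. However, this can happen at only a few nodes.

> **Algorithm 2: FindParents**
>
> For $j=1,\dots,n$, let $A=\mathrm{Anc}[j]$ and let $Z_j$ be the set of $H$-neighbors of $j$ in $A$.
>
> 1. If $|Z_j|\le s$, intervene on $Z_j$ and test every $i\in\mathrm{Anc}(j)$ by (T2).
> 2. Otherwise, for each $i\in\mathrm{Anc}(j)$, let $Y_i$ consist of $i$ and its children in $D^{\{i\}}_{A,j}-j$. Split $\mathrm{Anc}(j)$ into as few groups of size at most $\lfloor s/t\rfloor$ as possible. For each group, intervene on the union of its sets $Y_i$ and test its members by (T2).
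>
> Declare $i\to j$ exactly when the test shows dependence on $x_i$.

**Proposition 3.8.** *Given $H$ and the ancestral relations, FindParents recovers $G$ with $O(n+(n\tau/s)^2)$ interventions of size at most $s$.*

*Proof.* In case 1 we have $D^{Z_j}_{A,j}=\{j\}$, so (T2) identifies $\mathrm{Pa}(j)$.

In case 2, the sets $Y_i$ can be computed because all edges into earlier nodes are known. Each $k\in Y_i-i$ is joined to $j$ by a path in $H$ that avoids $i$. Prefixing the edge $i\to k$ shows that $k\in P_{ij}$. So $|Y_i|\le t$, and each intervention has size at most $s$. If $Y_i\subseteq S\subseteq\mathrm{Anc}(j)$, then $D^S_{A,j}\subseteq D^{\{i\}}_{A,j}\setminus Y_i$. This set contains neither $i$ nor any child of $i$ other than $j$. Hence (T2) shows dependence exactly when $i\to j$.

It remains to count. A neighbor $v$ of $j$ lies either in $B(j)$ or in a block with top $j$, and in the latter case $r(v)=j$. Thus
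$$Z_j\subseteq N(j)\cup r^{-1}(j).\tag{2}$$
In case 2, this gives $|r^{-1}(j)|\ge s+1-t\ge s/t$. The sets $r^{-1}(j)$ are disjoint, so case 2 occurs at most $nt/s$ times. Each occurrence costs $O(nt/s)$ interventions. Case 1 costs at most $n$ in total. ∎

**Putting it all Together.** Propositions 3.7 and 3.8 yield the upper bound.

**Theorem 3.9.** *For $1\le\tau<s\le n$, FindLatents and FindParents recover every $\tau$-causal graph, without error, using $O(n+\lambda(n\tau/s)^2)$ interventions of size at most $s$.*

**Remark 3.10.** Interventions differing in several nodes are compared only in Lemma 3.5, and only for inner pairs with $i\in\mathrm{Anc}(j)$. There are at most $n\tau$ such pairs, and Lemma 3.3 can handle them instead. So the theorem holds with only the oracles of Addanki et al. at an additional cost of $O(n\tau)$ interventions. For $s\le\sqrt{n\tau}$, this does not change the bound.

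## 4 Lower Bounds

To bound all algorithms, it is not enough to find two graphs with the same conditional independences. We need faithful models whose observed distributions coincide. We obtain these from a random model with independent parameters. Proofs not given here are in Appendix B.

**A Random Model.** Let all observed variables take values in $\{\pm1\}$. Write $x^U=\prod_{v\in U}x_v$ and $\langle f\rangle_U=\sum_{x_U}x^Uf$. Let $\mathcal C$ be the family of nonempty sets $D$ for which $H[D]$ is connected. The *head* $\mathrm{hd}(D)$ is the set of nodes of $D$ with no child in $D$. For $D\in\mathcal C$, define
$$q_D=\frac{\langle Q[D]\rangle_{\mathrm{hd}(D)}}{Q[D\setminus\mathrm{hd}(D)]}.$$
By (Q2), this is a function of $x_{\mathrm{Pa}(D)}$.

Call a binary model *generic* if every polynomial with rational coefficients in the numbers $Q[F](x)$ that vanishes at this model vanishes at all binary models with the same graph. A generic model has no accidental independences or invariances.

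**Lemma 4.1.** *For every causal graph on $V$, the following hold.*

*(a) In a binary model, if $F\in\mathcal C$ and $J=\mathrm{hd}(F)$, then*
$$2^{|J|}Q[F]=x^Jq_F\,Q[F\setminus J]+\sum_{U\subsetneq J}x^U\big\langle Q[(F\setminus J)\cup U]\big\rangle_U.\tag{3}$$
*Together with (Q1), this expresses every $Q[F](x)$ as a polynomial in the values of the functions $q_D$.*

*(b) There is $\delta>0$, depending only on $n$, such that every choice of functions $q_D:\{\pm1\}^{\mathrm{Pa}(D)}\to[-\delta,\delta]$, for $D\in\mathcal C$, arises from a binary model with this graph.*

*(c) If all these values are independent and uniform in $[-\delta,\delta]$, the model is almost surely generic. Every generic model satisfies Assumption 2.2.*

We call the model in (c) the *random model* of $\mathcal G$. All our lower bounds apply even to algorithms that only have to succeed on generic binary models.

We use the following principle. Suppose that the runs of a correct algorithm on the random models of two different $\tau$-causal graphs $\mathcal G,\mathcal G'$ can be coupled so that they coincide unless an event $\mathcal E$ occurs in the run on $\mathcal G$. The first run outputs $\mathcal G$ with probability at least $2/3$, and the second does so with probability at most $1/3$. Therefore
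$$\Pr[\mathcal E]\ge1/3.\tag{4}$$
Below, $\mathcal G'$ is always obtained by deleting one latent from $\mathcal G$, which creates no new $p$-colliders. We write $\mathcal S$ for the family of interventions performed.

**The Quadratic Term.** The first construction has $\Omega(n^2)$ latents, each of which is visible only when $\Omega(\tau)$ parents of both its endpoints are fixed.

**Proposition 4.2.** *For $2\le\tau\le n-2$, there is a $\tau$-causal graph on whose random model every correct algorithm satisfies*
$$\mathbb E\sum_{S\in\mathcal S}|S|^2=\Omega(n^2\tau^2).$$

**The Linear Term and the Size Threshold.** The second construction confounds one node with all of its parents. Take distinct nodes $i,j$ and a set $T\subseteq V\setminus\{i,j\}$. The graph $\mathcal G_{i,j,T}$ has the directed edges $v\to j$ for all $v\ne j$. Its latent graph has the edges $vj$ for all $v\neq j$, and $iv$ for all $v\in T$.

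**Lemma 4.3.** *If $|T|\le\tau$, then $\mathcal G_{i,j,T}$ is $\tau$-causal. On its random model, with probability at least $1/3$, a correct algorithm performs both $S$ and $S+i$ for some $S$ with $T\subseteq S\subseteq V\setminus\{i,j\}$.*

**Theorem 4.4.** *Let $0\le\tau\le n-2$, and consider a correct algorithm whose interventions have size at most $s\le n$. Then:*

*(a) $s\ge\tau+1$.*

*(b) $\mathbb E|\mathcal S|\ge(n-1)/3$ on some model whose graph is $0$-causal.*

*(c) If the algorithm is non-adaptive, then $\mathbb E|\mathcal S|\ge\frac13(n-\tau-1)\max\{\tau+1,(n/s)^\tau\}$.*

*Proof.* Part (a) is Lemma 4.3 with $|T|=\tau$.

For the other parts, observe that a family of $M$ sets contains a pair differing exactly in $i$ for at most $M$ values of $i$. Indeed, choose one such pair for each $i$. These edges of the hypercube form a forest, because a cycle uses each coordinate an even number of times.

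For (b), fix $j$ and take $T=\emptyset$. The graph $\mathcal G_{i,j,\emptyset}$ does not depend on $i$. Sum Lemma 4.3 over the $n-1$ choices of $i$ and apply the observation.

For (c), the distribution of $\mathcal S$ does not depend on the model. Fix $j$ and a set $T\subseteq V-j$ of size $\tau$. Summing Lemma 4.3 over the $n-\tau-1$ choices of $i$, and applying the observation, gives
$$\mathbb E\,|\{S\in\mathcal S:T\subseteq S,\ j\notin S\}|\ge(n-\tau-1)/3.$$
Now average over a uniformly random pair $(j,T)$. A fixed $S$ is counted with probability at most $\Pr[T\subseteq S]\le(s/n)^\tau$. It is also counted with probability at most $1/(\tau+1)$, since, given the set $T+j$, at most one choice of $j$ works. ∎

*Proof of Theorem 1.1.* The impossibility claim is Theorem 4.4(a). The lower bound follows from Theorem 4.4(b) and Proposition 4.2, as $\sum_S|S|^2\le s^2|\mathcal S|$. The upper bound is Theorem 3.9. If $s\le n^{1-\epsilon}$, then $\lambda\le1/\epsilon$. If $\tau\le n^{1/2-\epsilon}$ and $s>n^{1-\epsilon}$, we run the algorithm with the smaller cap $\lfloor n^{1-\epsilon}\rfloor>\tau$, which takes $O(n/\epsilon)$ interventions. ∎

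The same arguments apply to the linear cost model of Addanki et al. with unit costs, where an intervention on $S$ costs $|S|$.

**Corollary 4.5.** *For $2\le\tau\le n-2$, the optimal total cost of recovering a $\tau$-causal graph is $\Omega(n\tau^2)$ and $O(n\tau^2\log(2n/\tau))$.*

*Proof.* The lower bound follows from Proposition 4.2 and $|S|\le n$. For the upper bound, take $s=n$. Step 3 of FindLatents makes $O(\tau^2\log(2n/\tau))$ interventions of size at most $n$. Its other steps make $O(n+\tau^2)$ interventions of size at most $\tau+1$. FindParents only uses case 1, and (2) gives $\sum_j|Z_j|\le n(\tau+2)$. ∎

## 5 Concluding Remarks

The number of $p$-colliders determines exactly how large interventions must be in the worst case. Above this threshold, their number falls quadratically with their size until it reaches $\Theta(n)$.

Our bounds leave a gap of at most a logarithmic factor when both $s=n^{1-o(1)}$ and $\tau\ge n^{1/2-o(1)}$, and the quadratic lower bound does not cover $\tau=1$. The algorithm may use $\Theta(n)$ rounds, while a single round is exponentially expensive for $s\le n/2$. It would be interesting to know what a few rounds can achieve. Finally, we count interventions and treat tests as exact. Our tests condition on many variables, and we make no claim about their sample complexity.

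# Appendix

## A Missing Details from Section 3

### A.1 Proof of Lemma 3.2

Intervene on $\emptyset$ and on all singletons. By (T1), this gives the ancestral relations. Number the nodes in topological order, and let $H_j$ be the subgraph of $H$ induced by $[j]=\{1,\dots,j\}$. The set $[j]$ is ancestral and contains no child of $j$. So (T3) gives the following test.

> $(*)$ Let $S\subseteq[j-1]$ and $k\in[j-1]\setminus S$. If $S$ and $S+k$ have been performed, we can decide whether $k$ is connected to $j$ in $H_j-S$.

Call two nodes *linked* in a graph if they share a block of that graph. Nodes linked in $H_{j-1}$ remain linked in $H_j$. We process $j=1,\dots,n$ and maintain two invariants.

1. We know the components of $H_j$, and of $H_j-c$ for every $c\le j$.
2. We hold a forest $\Phi_j$ on $[j]$ with the same components as $H_j$. Each edge of $\Phi_j$ is a pair that is linked in $H_j$ and on which we have intervened.

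The edges of $\Phi_j$ need not be edges of $H$. Both invariants are trivial for $j=1$. Suppose they hold for $j-1$.

*First invariant.* The components of $H_j-j=H_{j-1}$ are known. Let $S=\emptyset$, or $S=\{c\}$ with $c<j$. The components of $H_j-S$ are obtained by merging $j$ with those components $C$ of $H_{j-1}-S$ that contain a neighbor of $j$. For any $k\in C$, the component $C$ contains such a neighbor if and only if $k$ is connected to $j$ in $H_j-S$.

For $S=\emptyset$, test $(*)$ decides this, since all singletons have been performed. Now let $S=\{c\}$. If $C$ is also a component of $H_{j-1}$, we already have the answer. Otherwise $C$ lies in the component of $c$ in $H_{j-1}$. Follow the path in $\Phi_{j-1}$ from any node of $C$ to $c$, and let $k$ be the last node before $c$. Consecutive nodes of this path are linked, so deleting $c$ does not separate those that precede $c$. Hence $k\in C$. The pair $\{c,k\}$ is an edge of $\Phi_{j-1}$, so it has been performed, and $(*)$ applies.

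*Second invariant.* By the first invariant, we now know which pairs are linked in $H_j$. Consider a component $C$ of $H_{j-1}$ that merges with $j$. It contains a node linked to $j$, since any neighbor of $j$ is one. Choose any $k\in C$ linked to $j$, add $kj$ to the forest, and intervene on $\{k,j\}$. Doing this once for each such $C$ produces $\Phi_j$.

At the end we know which pairs are linked in $H$, and hence the blocks. A forest has at most $n-1$ edges, so we have used at most $1+n+(n-1)=2n$ interventions. ∎

### A.2 Proof of Lemma 3.5

The size bound follows from $|N(w)|\le t$. Let $W$ serve the inner pair $i<j$. Put
$$B=B(i)=B(j),\qquad A=\mathrm{Anc}[i]\cup\mathrm{Anc}[j],\qquad S=S_W,\qquad D=D^S_{A,j}.$$
Every node of $A\cap B$ other than $i,j$ lies in $N(i)\cup N(j)$. Such a node is not in $W$, so it is in $S$. Thus $(A\setminus S)\cap B=\{i,j\}$. Since paths from $i$ to $j$ stay in $B$,
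$$i\in D\iff ij\in H.\tag{5}$$

*Case 1: $i\notin\mathrm{Anc}(j)$.* Then $i$ has no child in $A$, so $i\notin\mathrm{Pa}(D)$. By (T2) and (5), $K^S_{A,j}$ depends on $x_i$ if and only if $ij\in H$.

*Case 2: $i\in\mathrm{Anc}(j)$.* Let $W_0=\{w\in W:N(w)\cap W=\emptyset\}$, so that $S'_W=S\cup W_0$. As $i\in N(j)$, we have $j\notin S'_W$. Neither $i$ nor $j$ belongs to $N(i)$, so $i\in W_0$. By (T3), it suffices to show that $D$ meets $W_0$ if and only if $ij\in H$.

If $ij\in H$, then $i\in D\cap W_0$.

Suppose instead that $ij\notin H$, so that $D\cap B=\{j\}$. Assume for a contradiction that $w\in D\cap W_0$, and note that $w\ne j$. Let $\pi_1$ be a path from $w$ to $j$ in $H[D]$, and let $\pi_2$ be a path in $H$ from $j$ to its root. The last edge of $\pi_1$ is outside $B$, and the first edge of $\pi_2$ is inside $B$. No cycle contains both edges, so the paths meet only at $j$. Their concatenation is therefore a path from $w$ to its root.

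This path begins with a segment inside $B(w)$ that ends at $r(w)$. The path changes blocks at $j$, so that segment ends at or before $j$. Hence $r(w)$ lies on $\pi_1$, and $r(w)\in D$. But $w\in W_0$ implies $r(w)\in N(w)\subseteq S$, and $D$ is disjoint from $S$. This is a contradiction. ∎

### A.3 Proof of Lemma 3.6

Let $b=\lfloor s/(12t)\rfloor$. If $b<4$, then $s<48t\le96\tau$. The number of inner pairs is at most $n^2=O((n\tau/s)^2)$, so the empty family suffices.

Assume $b\ge4$. Then $b\le s/(t+1)$ and $n/b=O(n\tau/s)$. By Bertrand's postulate, there is a prime $\ell$ with $n/b\le\ell\le2n/b$. Place the nodes of $V^*$ on the grid $\{0,\dots,b-1\}\times\mathbb F_\ell$ by a uniformly random injection. For each $(\alpha,\beta)\in\mathbb F_\ell^2$, take the set of nodes placed on the line
$$\{(a,\alpha a+\beta):0\le a<b\}.$$
This gives $\ell^2$ sets of size at most $b$.

Fix an inner pair $i,j$. Their first coordinates are congruent modulo $\ell$ with probability at most
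$$\frac{\lceil b/\ell\rceil\ell-1}{b\ell-1}\le\frac{\lceil b/\ell\rceil}{b}\le\frac1b+\frac1\ell.$$
Otherwise exactly one line contains both nodes. Given their positions, any other node lies on this line with probability at most $(b-2)/(b\ell-2)\le1/\ell$. The line serves the pair unless it contains one of the at most $2t$ nodes of $(N(i)\cup N(j))\setminus\{i,j\}$. So the pair is unserved with probability at most
$$\rho:=\frac1b+\frac{2t+1}{\ell}\le\frac1b+\frac{3tb}{n}\le\frac1b+\frac{s}{4n}\le\max\Big\{b^{-1/2},\frac{s}{2n}\Big\}.$$

Repeat the construction independently $R=\lceil4\lambda\rceil$ times. We have $\lambda=1+\log(s/\tau)/\log(2n/s)$ and $b\le s/\tau$. Hence $R\ge4$ and $R\ge2\log b/\log(2n/s)$, which gives $\rho^R\le b^{-2}$.

The expected number of unserved inner pairs is at most $n^2/(2b^2)$. By Markov's inequality, it is at most $(n/b)^2$ with probability at least $1/2$. We can check this without intervening, and redraw until it holds. The family has at most $R\ell^2=O(\lambda(n\tau/s)^2)$ sets. ∎

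## B Missing Details from Section 4

### B.1 Proof of Lemma 4.1

**(a)** Fourier expansion in the variables $x_J$ gives
$$2^{|J|}Q[F]=\sum_{U\subseteq J}x^U\Big\langle\sum_{x_{J\setminus U}}Q[F]\Big\rangle_U.$$
By (Q3), the inner sum is $Q[(F\setminus J)\cup U]$. The term with $U=J$ is $x^Jq_FQ[F\setminus J]$, by the definition of $q_F$. This proves (3). Since $J\ne\emptyset$, the right side of (3) involves $Q$ only at proper subsets of $F$. So does (Q1) when $H[F]$ is disconnected. The last claim follows by induction on $|F|$.

**(b)** For each $D\in\mathcal C$, fix a spanning tree $\Gamma_D$ of $H[D]$, and take a function $c_D:\{\pm1\}^{\mathrm{Pa}(D)}\to\mathbb R$ with small values. Call a pair $(D,\xi)$ with $\xi\in\{\pm1\}^{\mathrm{Pa}(D)}$ a *label*. For each label, choose numbers $\theta_{v,D,\xi}$ for $v\in D$, each of absolute value $|c_D(\xi)|^{1/|D|}$, whose product is $c_D(\xi)$.

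Let the latent on an edge $e$ be a vector of independent uniform signs $u_{e,D,\xi}$, one for each label with $e\in\Gamma_D$. Set $\Pr[x_v\mid x_{\mathrm{Pa}(v)},L]=(1+x_vg_v)/2$, where
$$g_v=\sum_{(D,\xi):\,v\in D}\theta_{v,D,\xi}\;\mathbf 1[x_{\mathrm{Pa}(v)}=\xi_{\mathrm{Pa}(v)}]\prod_{e\in\Gamma_D:\,v\in e}u_{e,D,\xi}.$$
For small $c$ we have $|g_v|<1$, so this is a positive binary model with graph $\mathcal G$.

Expand $\mathbb E_L\prod_{v\in F}(1+x_vg_v)$. In each term, every node of $F$ chooses either $1$ or a label. The sign $u_{e,D,\xi}$ appears once for each endpoint of $e$ that chooses $(D,\xi)$. As $\Gamma_D$ is connected, the term has zero expectation unless each label $(D,\xi)$ is chosen by no node or by all of $D$. In the latter case the signs cancel and the indicators force $\xi=x_{\mathrm{Pa}(D)}$. Therefore
$$2^{|F|}Q[F](x)=\sum_{\mathcal D}\prod_{D\in\mathcal D}x^Dc_D(x_{\mathrm{Pa}(D)}),\tag{6}$$
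where $\mathcal D$ ranges over all families, including the empty one, of pairwise disjoint members of $\mathcal C$ contained in $F$.

Equation (6) defines a rational map $c\mapsto q$ between spaces of the same dimension. It is smooth near $0$ and sends $0$ to $0$. Let $J=\mathrm{hd}(D)$. For $C\subseteq D$, the function $c_C$ does not depend on $x_J$. Hence
$$q_D=\sum_{C\in\mathcal C:\ J\subseteq C\subseteq D}x^{C\setminus J}c_C+O(\|c\|^2).$$
If sets are ordered by size, the Jacobian at $0$ is triangular with diagonal entries $\pm1$. By the inverse function theorem, the image of any neighborhood of $0$ contains a cube around $0$. There are finitely many graphs on $V$, so one $\delta$ works for all of them.

**(c)** Let $f$ be a rational polynomial in the numbers $Q[F](x)$ that is nonzero at some binary model with graph $\mathcal G$. By (a), it becomes a polynomial in $q$ that is not identically zero. Its zero set has measure zero. There are countably many such $f$, so the random model is almost surely generic.

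After clearing denominators, the failure of an "if" direction in Assumption 2.2 is a system of polynomial equations with integer coefficients in the numbers $Q[F](x)$. So it suffices to give, for each instance, one binary model in which the required dependence or difference occurs.

For (T1), take a directed path from $i$ to $j$. Make each node after $i$ on it a noisy copy of its predecessor, and let all other nodes be independent uniform signs.

For (T2) and (T3), let $D=D^S_{A,j}$ and use (6) with only $c_D$ nonzero. By (1), $K^S_{A,j}=(1+x^Dc_D)/2$, while $K^{S'}_{A,j}=1/2$ whenever $S'\supseteq S$ meets $D$. A small constant $c_D=\eta\ne0$ handles (T3), and also (T2) for $i\in D$. The choice $c_D=\eta x_i$ handles $i\in\mathrm{Pa}(D)\setminus D$. ∎

### B.2 Proof of Proposition 4.2

Let $h=\lfloor\tau/2\rfloor\ge\tau/3$ and $g=\lfloor n/(h+1)\rfloor\ge2$. Form $g$ disjoint ordered groups of $h+1$ nodes. Within each group, direct an edge from every node to every later node. There are no other directed edges, and $H$ is the complete graph on $V$. Every node has at most $h$ ancestors, so the resulting graph $\mathcal G$ is $\tau$-causal.

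Call a node *deep* if it has at least $h/2$ parents. Each group has at least $(h+1)/2$ deep nodes. The number of pairs of deep nodes in different groups is therefore at least
$$\binom g2\frac{(h+1)^2}{4}\ge\frac{(g+1)^2(h+1)^2}{36}\ge\frac{n^2}{36}.$$
Say that $S$ *exposes* $v$ if $v\notin S$ and $\mathrm{Pa}(v)\subseteq S$.

Fix one of these pairs $i,j$, and let $\mathcal G'$ be $\mathcal G$ without the latent on $ij$. Every nonempty set other than $\{i,j\}$ is connected in both latent graphs. Couple the two random models by using the same $q_D$ for all these sets.

We claim that $Q[F]$ agrees in the two models unless $V\setminus F$ exposes both $i$ and $j$. Call $F$ *safe* if $V\setminus F$ does not expose both. A nonempty safe set differs from $\{i,j\}$, so (3) applies to it in both models with the same $q_F$. The sets on the right side of (3) are obtained by deleting head nodes from $F$, and they are safe too. Indeed, if $i$ and $j$ both remain, then $F$ contains a parent of one of them. That parent is not in the head, so it also remains. The claim follows by induction on $|F|$.

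With the same random choices, the two runs of the algorithm thus coincide until an intervention exposes both $i$ and $j$. By (4), such an intervention occurs with probability at least $1/3$ on the random model of $\mathcal G$.

An intervention $S$ exposes at most one node per group, namely the first node outside $S$. If that node is deep, then $S$ contains at least $h/2$ nodes of its group. So $S$ exposes at most $2|S|/h\le6|S|/\tau$ deep nodes, and at most $18|S|^2/\tau^2$ pairs of them. Summing over the pairs gives
$$\frac{18}{\tau^2}\,\mathbb E\sum_{S\in\mathcal S}|S|^2\ge\frac13\cdot\frac{n^2}{36}.\qquad∎$$

### B.3 Proof of Lemma 4.3

The node $j$ is not an ancestor of any node, and each node outside $T\cup\{i,j\}$ has only one incoming edge. So every $p$-collider lies in $T+i$. A path with an interior node in $T+i$ and both ends in $V\setminus(T+i)$ would visit $j$ twice. Hence any pair that has a $p$-collider includes a node of $T+i$, and it has at most $|T|$ of them. So $\mathcal G=\mathcal G_{i,j,T}$ is $\tau$-causal.

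Let $\mathcal G'$ be $\mathcal G$ without the latent on $ij$. The two latent graphs agree on $V-j$. Use the same $q_D$ in both random models for all $D\not\ni j$. By Lemma 4.1(a), $Q[F]$ then agrees whenever $j\notin F$.

For $F\ni j$, equation (1) with $A=V$ gives
$$Q[F]=Q[F-j]\cdot\frac{1+x_jq_D}{2},$$
where $D$ is the component of $j$ in the latent graph induced on $F$. In $\mathcal G$ this component is $F$. In $\mathcal G'$ it is
$$\phi(F)=\begin{cases}F-i&\text{if }F\cap T=\emptyset,\\ F&\text{otherwise.}\end{cases}$$

For every $D\ni j$ we have $\mathrm{Pa}(D)=V-j$. So in each random model the functions $q_D$ with $j\in D$ are independent, and they all have the same distribution, which is common to the two models. Draw one sequence of independent functions from this distribution. In each run, assign the next unused function of the sequence to $q_D$ when it is first needed. Give the algorithm the same random choices in both runs. Each run then has the correct distribution.

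The runs coincide as long as $\phi$ is injective on the sets $F=V\setminus S$ with $j\notin S$ that have been queried. Two distinct sets have the same image under $\phi$ only if they avoid $T$ and differ exactly in $i$. The corresponding interventions are $S$ and $S+i$ with $T\subseteq S\subseteq V\setminus\{i,j\}$. By (4), such a pair is performed with probability at least $1/3$. ∎
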